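\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\loss}{loss}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{One Random Voter's Distances Suffice\\ for Expected Metric Distortion 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized voting rules were once conjectured to achieve metric distortion $2$, but from rankings alone none can do better than $2.1126$. We show that the conjectured bound holds as soon as a single uniformly random voter reports her distances to the candidates. The rule solves one zero-sum game and needs only the pairwise margins of the electorate. More generally, for every $k$, one such report yields a random committee of at most $k$ candidates with expected bi-criteria distortion at most $1+\frac{2}{k+1}$. Both bounds are optimal as the number $m$ of candidates grows, even among rules that see all rankings and adaptively consult $o(\log m)$ voters. Finally, given the rankings, a randomized rule can come within any $\eps>0$ of these bounds with a total number of distance queries that depends only on $k$ and $\eps$.
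\end{abstract}

\section{Introduction}
How much cardinal information does a voting rule need before it outperforms every rule that sees only rankings? We show that, in metric voting, the distances of one random voter are enough, and we determine exactly what they are worth.

In metric voting, each voter ranks the candidates by their distance from her in an unknown metric. A rule is judged by its distortion, the worst-case ratio between the average distance to its winner and the average distance to the best candidate. For deterministic rules the optimal distortion is $3$ \citep{ABE18,GHS20,KK22}. For randomized rules, \citet{GKM17} conjectured that it is $2$. This was refuted independently by \citet{PS21} and by \citet{CR22}, the latter with a lower bound of $2.1126$. After \citet{CRWW24} obtained the first constant below $3$, a series of papers \citep[including][]{Fra26,Sha26,CFH26} brought the upper bound down to about $2.125$. The optimal value remains unknown.

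There are two natural ways around these lower bounds. The first is to elect $k$ candidates, charge each voter for the closest one, and still compare against the best single candidate. This is the bi-criteria distortion of \citet{BCC26}. \citet{Pet26} showed that it is governed by undominated committees, that is, committees to which no outsider is preferred by a large fraction of the voters. The second is to elicit cardinal information, such as preference strengths \citep{AAZ19} or answers to value queries \citep{ABFV21,BCF24}. These works typically question every voter. At a smaller scale, \citet{CMP24} showed that the distances of a random panel of size logarithmic in the number of candidates give distortion close to $1$. We study the range below this, where the cardinal information does not grow with the election at all.

Our starting point is an inequality from the analysis of \citet{Pet26}. The excess cost of a committee over a candidate $c$ is at most the fraction of voters who prefer $c$ to the committee, multiplied by the distance from $c$ to the committee. The rankings determine the first factor. The report of any one voter bounds the second factor, for all committees and all $c$ at once. We can therefore optimize the product directly.

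\subsection{Our Contribution}
Our main result is a polynomial-time randomized rule with distortion $2$. It uses only the pairwise margins and the distances of one uniformly random voter (Theorem~\ref{thm:main}). By comparison, no rule that sees only the margins can guarantee distortion below $3$ \citep{GKM17}, and neither can electing the favorite of a random voter \citep{AP17}. For committees of size at most $k$, one report together with the rankings gives expected distortion $1+\frac{2}{k+1}$. Both statements follow from a weighted generalization of the existence theorem for stable lotteries, the randomized counterpart of undominated committees (Theorem~\ref{thm:weighted}).

Second, we prove that this is optimal for every fixed $k$. As the number $m$ of candidates grows, a rule that adaptively consults $o(\log m)$ voters cannot improve on $1+\frac{2}{k+1}$ by any constant (Theorem~\ref{thm:lower}). For a single winner, the first consulted voter thus lowers the optimal distortion from at least $2.1126$ to exactly $2$, and no bounded number of further voters lowers it again.

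Third, we show that nobody has to report $m$ distances if we allow an additive error $\eps$. Given the rankings, $\mathrm{poly}(k,1/\eps)$ distance queries in total suffice (Theorem~\ref{thm:queries}). All our distortion guarantees hold in expectation and assume truthful reports.

\section{Model and Notation}
An election consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and a strict ranking $\succ_i$ of $C$ for each $i\in N$. We fix $k\ge1$. A \emph{committee} is a nonempty set of at most $k$ candidates. We write $c\succ_i W$ if $c\succ_i w$ for all $w\in W$, and set
\[
s(c,W)\coloneqq\frac1n\,\lvert\{i\in N\mid c\succ_i W\}\rvert .
\]
Thus $s(c,W)=0$ if $c\in W$. The \emph{pairwise margins} are the numbers $s(c,w)\coloneqq s(c,\{w\})$.

\paragraph{Metric Distortion.}
A pseudo-metric $d$ on $N\cup C$ is \emph{compatible} with the election if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. Let $d(x,W)\coloneqq\min_{w\in W}d(x,w)$ and $\cost(W)\coloneqq\frac1n\sum_{i\in N}d(i,W)$. A candidate $c$ is \emph{optimal} if it minimizes $\cost(c)\coloneqq\cost(\{c\})$. A randomized rule has \emph{distortion} at most $\rho$ if, for every election and every compatible $d$, its committee $W$ satisfies
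\[
\E[\cost(W)]\le\rho\cdot\min_{c\in C}\cost(c).
\]
For $k=1$ this is the usual distortion of a randomized voting rule.

\paragraph{Cardinal Information.}
A rule sees all rankings and may make \emph{distance queries}, each of which returns $d(i,c)$ for a voter $i$ and a candidate $c$ of its choice. Queries may be random and adaptive, and $d$ is fixed before the rule runs. A rule \emph{consults $q$ voters} if, in every run, its queries involve at most $q$ distinct voters.

\paragraph{Undominated Committees.}
A committee $W$ is \emph{$\alpha$-undominated} if $s(c,W)\le\alpha$ for all $c\in C$. We weight this quantity by a distance and define
\[
\loss(W,c)\coloneqq s(c,W)\cdot d(c,W).
\]

\section{Main Results}
We first isolate two facts from the proof of \citet[Theorem~2]{Pet26}.

\begin{lemma}[\citealp{Pet26}]\label{lem:loss}
Let $d$ be compatible, let $W$ be a committee, and let $c\in C$.
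\begin{enumerate}
\item[(a)] We have $\frac1n\sum_{i\in N}\max\{d(i,W)-d(i,c),0\}\le\loss(W,c)$. In particular, $\cost(W)\le\cost(c)+\loss(W,c)$.
\item[(b)] If $c\succ_i W$ does not hold, then $d(c,W)\le2d(i,c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $c\succ_i W$ does not hold, then $d(i,W)\le d(i,c)$. Such a voter contributes nothing to the sum in (a), and $d(c,W)\le d(i,c)+d(i,W)\le 2d(i,c)$. Every other voter contributes at most $d(c,W)$ by the triangle inequality.
\end{proof}

The first factor of the loss is controlled by stable lotteries, which for $k=1$ correspond to the maximal lotteries of \citet{Fis84}.

\begin{theorem}[\citealp{CJMW20}; see also \citealp{CRTW25}]\label{thm:stable}
Every election has a lottery over committees with $\E[s(c,W)]\le\frac1{k+1}$ for all $c\in C$.
\end{theorem}

Now suppose that a voter $z$ reports $D(c)=d(z,c)$ for all $c\in C$, and write $D(W)\coloneqq\min_{w\in W}D(w)$. The second factor of the loss is then at most $D(c)+D(W)$. We show that Theorem~\ref{thm:stable}, which is the case of constant $D$, extends to arbitrary $D$ with the same constant.

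\begin{theorem}\label{thm:weighted}
For every election and every function $D\colon C\to\mathbb R_{\ge0}$, there is a lottery over committees such that
\begin{equation}\label{eq:weighted}
\E\bigl[s(c,W)\,(D(c)+D(W))\bigr]\le\frac{2}{k+1}\,D(c)\qquad\text{for all }c\in C.
\end{equation}
\end{theorem}

For $k=1$ there is a very short argument. For $w\ne c$ we have $s(c,w)+s(w,c)=1$, and hence
\begin{equation}\label{eq:skew}
s(c,w)\,(D(c)+D(w))-D(c)=s(c,w)\,D(w)-s(w,c)\,D(c).
\end{equation}
For $w=c$, the left side is at most the right side, which is $0$. The right side changes sign when $c$ and $w$ are exchanged. It thus defines a symmetric zero-sum game, whose value is $0$, and any optimal strategy of the minimizing player satisfies \eqref{eq:weighted}.

For larger $k$ the game is not symmetric. The proof of Theorem~\ref{thm:stable} answers a random challenger with $k$ independent copies of it. We instead draw one copy and let it determine the distribution of the remaining members.

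\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Consider the zero-sum game in which we choose $W$, an opponent chooses $c$, and we pay $s(c,W)(D(c)+D(W))-\frac2{k+1}D(c)$. We must show that its value is at most $0$. The value is continuous in $D$, so we may assume $D>0$. By the minimax theorem, it suffices to answer each distribution $\nu$ of the opponent. Rescale $D$ so that $\sum_c\nu(c)D(c)=1$.

Draw $a\sim\nu$. Then draw $k-1$ candidates independently from the distribution
\[
\nu_a(b)\coloneqq\nu(b)\,\frac{D(b)+D(a)}{1+D(a)},
\]
and let $W$ consist of these candidates and $a$. Let $c\sim\nu$ be independent of all these draws. Since $D(W)\le D(a)$, it is enough to prove, for every voter $i$, that
\[
P_i\coloneqq\E\bigl[(D(c)+D(a))\,\mathbf 1[c\succ_i W]\bigr]\le\frac2{k+1}.
\]

Partition $[0,1]$ into intervals of lengths $\nu(b)$, $b\in C$, arranged from the candidate that $i$ likes least to the one she likes most. For $u\in[0,1]$, let $\delta(u)$ be the $D$-value of the candidate whose interval contains $u$. Put $H(u)\coloneqq\int_0^u\delta$, so that $H(1)=1$. We generate $a$ and $c$ from independent uniform points $u$ and $y$. Given $u$, we generate the other members from $k-1$ independent points with distribution function
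\[
F_u(x)\coloneqq\frac{H(x)+x\,\delta(u)}{1+\delta(u)}.
\]
If $c\succ_i W$, then $y$ exceeds $u$ and all of these $k-1$ points. Moreover, $\delta(y)+\delta(u)=(1+\delta(u))F_u'(y)$ almost everywhere. Writing $f(u)\coloneqq F_u(u)$, we obtain
\begin{equation}\label{eq:Pi}
P_i\le\int_0^1(1+\delta(u))\int_u^1F_u(y)^{k-1}F_u'(y)\,dy\,du
=\frac1k\left(2-\int_0^1(1+\delta)f^k\,du\right).
\end{equation}

We compare $f$ with the increasing function $g(u)\coloneqq\frac12(u+H(u))$. Almost everywhere,
\[
1+\delta=2g',\qquad(1+\delta)f=(uH)',\qquad(1+\delta)g=(g^2)'.
\]
By convexity, $f^k\ge g^k+kg^{k-1}(f-g)$. The function $g^2-uH=\frac14(u-H)^2$ is nonnegative and vanishes at $0$ and $1$. Integration by parts therefore gives
\begin{align*}
\int_0^1(1+\delta)f^k\,du
&\ge\int_0^12g'g^k\,du-k\int_0^1g^{k-1}\,(g^2-uH)'\,du\\
&=\frac2{k+1}+k\int_0^1(g^{k-1})'\,(g^2-uH)\,du\;\ge\;\frac2{k+1}.
\end{align*}
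Substituting into \eqref{eq:Pi} yields $P_i\le\frac1k\bigl(2-\frac2{k+1}\bigr)=\frac2{k+1}$.
\end{proof}

This leads to the following rule, which we call \emph{Random Advisor}.
\begin{enumerate}
\item Choose a voter $z$ uniformly at random and ask her for $D(c)=d(z,c)$ for all $c\in C$.
\item Draw the committee from a lottery satisfying \eqref{eq:weighted}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Random Advisor consults one voter and has distortion at most $1+\frac2{k+1}$. It runs in polynomial time for every fixed $k$. For $k=1$ it has distortion at most $2$ and uses the rankings only through the pairwise margins.
\end{theorem}
\begin{proof}
Fix $c\in C$. By the triangle inequality, $d(c,W)\le D(c)+D(W)$. Lemma~\ref{lem:loss}(a) and \eqref{eq:weighted} now give
\[
\E[\cost(W)\mid z]\le\cost(c)+\frac2{k+1}\,d(z,c).
\]
The bound follows because $\E[d(z,c)]=\cost(c)$. Finding a lottery that satisfies \eqref{eq:weighted} is a linear program with at most $m^k$ variables. Its coefficients depend only on $D$ and the numbers $s(c,W)$.
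\end{proof}

Condition \eqref{eq:weighted} is invariant under scaling $D$, so the advisor may use any unit. She may also be imprecise: if $d(z,c)\le D(c)\le\gamma\,d(z,c)$ for all $c$, the same proof gives distortion $1+\frac{2\gamma}{k+1}$. The rule is not strategyproof, since the advisor can force the election of her favorite by reporting distance zero to it alone.

We next show that a few more advisors do not help. The construction coarsens the metrics with distances $1$ and $3$ used by \citet{CR22} and \citet{Pet26}, so that each report reveals little about the optimal candidate.

\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $q\ge0$, every randomized rule that consults $q$ voters has distortion at least
\[
1+\frac2{k+1}-\frac{2(k+1)}{\lfloor m^{1/(q+1)}\rfloor}
\]
on elections with $m$ candidates.
\end{theorem}
\begin{proof}
Let $B\coloneqq\lfloor m^{1/(q+1)}\rfloor$, and take one voter for each of the $m!$ rankings. Split the $m$ positions into $B$ consecutive blocks of size at most $\lceil m/B\rceil$, numbered from the top. Let $b_i(w)$ be the block in which voter $i$ ranks $w$. For a uniformly random candidate $c$, define
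\[
d(i,w)=\begin{cases}1&\text{if }b_i(w)\le b_i(c),\\3&\text{otherwise.}\end{cases}
\]
Place distinct voters at distance $2$ from each other, and likewise distinct candidates. This is a compatible metric. Candidate $c$ has cost $1$, and every committee has cost at least $1$.

Suppose that $c\notin W$. At least a $\frac1{k+1}$ fraction of the voters have $c\succ_i W$. For each $w\in W$, the fraction with $b_i(w)=b_i(c)$ is at most $\frac{\lceil m/B\rceil-1}{m-1}\le\frac1B$. Hence $\cost(W)\ge1+A$, where $A\coloneqq\frac2{k+1}-\frac{2k}B$. If $A<0$, the claimed bound is below $1$ and we are done, so assume $A\ge0$.

Fix the random choices of the rule. All answers of a voter $i$ are determined by $b_i(c)$, so the rule has at most $B^q$ possible outputs as $c$ varies. Its output thus contains $c$ with probability at most $kB^q/m\le k/B$. Since $kA\le2$, the expected cost is at least $1+A-\frac kBA\ge1+A-\frac2B$. Averaging over the random choices of the rule, the same bound holds for some fixed $c$.
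\end{proof}

For fixed $k$, the error term vanishes whenever $q=o(\log m)$. In particular, Theorems~\ref{thm:main} and~\ref{thm:lower} match for every constant number of advisors.

\begin{corollary}
For all fixed $k\ge1$ and $q\ge1$, the optimal distortion of randomized rules that consult $q$ voters is exactly $1+\frac2{k+1}$.
\end{corollary}

\paragraph{Comparison with Earlier Bounds.}
For $k=1$, Random Advisor beats every rule that sees only rankings, by the lower bound of \citet{CR22}. The range $q=o(\log m)$ in our lower bound is best possible, since logarithmic panels achieve distortion close to $1$ \citep{CMP24}.

For committees, \citet{Pet26} obtains distortion $2.7384$ for $k=5$ and $1+\frac{19.6434}{k-9.8217}$ for $k\ge10$. Those committees are deterministic and need no report, and randomization accounts for most of the gap to our bounds. Indeed, for $k\ge2$ one can add the favorite of a random voter to an independent draw from a stable lottery with $k-1$ seats. By Lemma~\ref{lem:loss}, this has distortion at most $1+\frac2k$. Theorem~\ref{thm:main} saves the extra seat and thereby reaches the exact optimum. We claim a separation from purely ordinal rules only for $k=1$.

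\paragraph{Boundedly Many Queries.}
Random Advisor asks for $m$ distances. Our last result removes the dependence on $m$, at the price of an arbitrarily small error.

\begin{theorem}\label{thm:queries}
For all $k\ge1$ and $\eps\in(0,\frac12]$, there is a randomized rule that sees the rankings, makes $O(k^2\eps^{-7}\log(k/\eps))$ distance queries in total, and has distortion at most $1+\frac2{k+1}+\eps$.
\end{theorem}

We make no claim about the running time of this rule. It first draws a bounded pool of candidates using only the rankings, and then lets a sample of voters choose a committee from the pool. In the next three lemmas, $1/\eps\ge2$ is an integer. The pool is based on the following fact: among many metrics compatible with the same election, almost all are well served by the optimal candidates of the others.

\begin{lemma}\label{lem:many}
Let $d_0,\dots,d_K$ be compatible pseudo-metrics, with $K\ge1$. For each $t$, let $c_t$ be a candidate of cost $1$ under $d_t$. Call $t$ \emph{bad} if every committee $W\subseteq\{c_u\mid u\ne t\}$ satisfies
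\[
s(c_t,W)\,d_t(c_t,W)>\frac2{k+1}+10\eps .
\]
Then at most $k/\eps^2$ indices are bad.
\end{lemma}
\begin{proof}
If $t$ is bad, then $c_t\ne c_u$ for all $u\ne t$. Let $\sigma_t$ be the minimum of $s(c_t,W)$ over the committees $W\subseteq\{c_u\mid u\ne t\}$. Let $\tau_t$ be the $\lceil\eps n\rceil$-th smallest of the distances $d_t(i,c_t)$, and call voter $i$ \emph{close} to $t$ if $d_t(i,c_t)\le\tau_t$. At least $\eps n$ voters are close to $t$, and fewer than $\eps n$ have $d_t(i,c_t)<\tau_t$. As $c_t$ has cost $1$, the latter implies $\tau_t\le2$.

Suppose that more than $k/\eps^2$ indices are bad. Then some voter $z$ is close to more than $k/\eps$ bad indices. Among these there is a set $T$ of $k+1$ indices whose values $\sigma_t$ differ by at most $\eps$. For $t\in T$, let $W_t\coloneqq\{c_u\mid u\in T\setminus\{t\}\}$. Each voter has one favorite among these $k+1$ distinct candidates, so $\sum_{t\in T}s(c_t,W_t)=1$. Let $c_r$ be the favorite of $z$. Since $s(c_r,W_r)\ge\sigma_r$, some $t\in T\setminus\{r\}$ satisfies
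\begin{equation}\label{eq:share}
\sigma_t\le s(c_t,W_t)\le\frac{1-\sigma_r}k\le\frac{1-\sigma_t+\eps}k.
\end{equation}
Fix this $t$, and write $\sigma=\sigma_t$, $\tau=\tau_t$, and $\lambda\coloneqq\frac2{k+1}+6\eps$. By \eqref{eq:share}, $\sigma\le\frac{1+\eps}{k+1}<1$.

We apply the badness of $t$ to two committees. The first is $W_t$. Voter $z$ prefers $c_r\in W_t$ to $c_t$, so $d_t(c_t,W_t)\le2\tau$ by Lemma~\ref{lem:loss}(b). Together with \eqref{eq:share} and $\tau\le2$, this gives
\begin{equation}\label{eq:first}
\lambda<\frac{2\tau(1-\sigma)}k.
\end{equation}
The second is a committee $W^*$ attaining $\sigma$. With $x\coloneqq d_t(c_t,W^*)$, badness gives $\lambda<\sigma x$, and in particular $\sigma>0$.

By Lemma~\ref{lem:loss}(b), the $(1-\sigma)n$ voters who prefer a member of $W^*$ to $c_t$ are at distance at least $x/2$ from $c_t$. Of the other $\sigma n$ voters, all but at most $\eps n$ are at distance at least $\tau$. Hence $1\ge(1-\sigma)x/2+(\sigma-\eps)\tau$. Set $y\coloneqq(1-\sigma)/\sigma$. Using $\tau\le2$, $\lambda<\sigma x$, and \eqref{eq:first}, we get
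\[
1+2\eps\ge\frac{(1-\sigma)x}2+\sigma\tau>\frac\lambda2\Bigl(y+\frac ky\Bigr).
\]
If $y\ge k$, then $y+\frac ky=k+1+\frac{(y-k)(y-1)}y\ge k+1$. If $y<k$, then $y+\frac ky\ge y+1=\frac1\sigma\ge(k+1)(1-\eps)$. In both cases
\[
\lambda<\frac2{k+1}\cdot\frac{1+2\eps}{1-\eps}\le\frac2{k+1}+6\eps,
\]
which contradicts the definition of $\lambda$.
\end{proof}

Let $a$ be the PluralityVeto winner. It is determined by the rankings and satisfies $\cost(a)\le3\min_c\cost(c)$ for every compatible $d$ \citep{KK22}. If an optimal candidate $c$ has cost $1$, then $d(c,a)\le\cost(c)+\cost(a)\le4$.

\begin{lemma}\label{lem:pool}
Every election has a lottery over sets $L\subseteq C$, with $a\in L$ and $\lvert L\rvert\le k/\eps^3+1$, such that for every compatible $d$ and every optimal candidate $c$ with $\cost(c)=1$,
\[
\E\Bigl[\min_{W\subseteq L}\loss(W,c)\Bigr]\le\frac2{k+1}+14\eps ,
\]
where $W$ ranges over committees.
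\end{lemma}
\begin{proof}
There are finitely many sets $L$, so the lotteries over them form a compact set, on which each pair $(d,c)$ imposes one closed linear constraint. It is therefore enough to satisfy any finite collection of these constraints. By the minimax theorem, it suffices to answer each finitely supported distribution over pairs $(d,c)$.

Let $K\coloneqq k/\eps^3$, and draw $(d_0,c_0),\dots,(d_K,c_K)$ independently from this distribution. We regard $(d_0,c_0)$ as the opponent's draw and answer with $L=\{a,c_1,\dots,c_K\}$. By Lemma~\ref{lem:many} and symmetry, index $0$ is bad with probability at most $\frac{k}{\eps^2(K+1)}\le\eps$. If it is not bad, some committee in $L$ has loss at most $\frac2{k+1}+10\eps$. If it is bad, the committee $\{a\}$ still has loss at most $4$.
\end{proof}

It remains to choose a committee from the pool. A few very distant voters could dominate a small sample, so we trim the sample first.

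\begin{lemma}\label{lem:select}
Given $L\subseteq C$ with $a\in L$, one can choose a committee $\widehat W\subseteq L$ by asking $O(k\eps^{-4}\log(2\lvert L\rvert))$ random voters for their distances to the members of $L$, with the following guarantee. If the optimal cost is $0$, then $\cost(\widehat W)=0$. If an optimal candidate $c$ has cost $1$, then every committee $W\subseteq L$ satisfies
\[
\E[\cost(\widehat W)]\le1+\loss(W,c)+22\eps .
\]
The choice does not depend on the scale of $d$.
\end{lemma}
\begin{proof}
Let $q$ be the smallest multiple of $1/\eps$ with $q\ge2\eps^{-4}\ln(2\lvert L\rvert^k)$. Draw $(1+\eps)q$ voters uniformly with replacement. Discard the $\eps q$ draws farthest from $a$, breaking ties by a fixed order of the voters. Let $\widehat W\subseteq L$ be a committee minimizing the total distance to the $q$ remaining draws. If the optimal cost is $0$, all voters are at distance $0$ from $a$, and so $\cost(\widehat W)=0$. Now let $\cost(c)=1$.

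Sort the voters by distance from $a$, with the same tie-breaking, and represent them by consecutive intervals of length $1/n$ in $[0,1]$. Let $i(u)$ be the voter at $u$. The sample then consists of independent uniform points. Let $\theta$ be the $(q+1)$-st smallest of them, and let $\Lambda\coloneqq d(i(\theta),a)$. Then
\[
\E[1-\theta]=\frac{\eps q}{(1+\eps)q+1}\le\eps
\qquad\text{and}\qquad
\E[\Lambda]\le\frac{(1+\eps)q\cost(a)}{\eps q}\le\frac6\eps,
\]
where the second bound holds because every discarded draw is at distance at least $\Lambda$ from $a$.

Given $\theta$, the remaining draws are distributed as $q$ independent uniform points of $[0,\theta]$. For a committee $X$, let $\cost_\theta(X)\coloneqq\frac1\theta\int_0^\theta d(i(u),X)\,du$. For $u\le\theta$ we have $\lvert d(i(u),X)-d(a,X)\rvert\le\Lambda$. There are at most $\lvert L\rvert^k$ committees $X\subseteq L$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the largest absolute deviation of their sample means from the values $\cost_\theta(X)$ has conditional expectation at most $\Lambda\sqrt{2\ln(2\lvert L\rvert^k)/q}\le\eps^2\Lambda$. Thus
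\begin{equation}\label{eq:erm}
\E[\cost_\theta(\widehat W)\mid\theta]\le\cost_\theta(W)+2\eps^2\Lambda .
\end{equation}
On the remaining draws, $\widehat W$ is at least as good as $\{a\}$. By the triangle inequality, $d(a,\widehat W)$ is therefore at most twice their mean distance to $a$. As $\cost_\theta(a)\le\cost(a)\le3$ and $d(c,a)\le4$, we get
\begin{equation}\label{eq:near}
\E[d(c,\widehat W)\mid\theta]\le10.
\end{equation}
Splitting the voters at $\theta$ gives
\[
\cost(\widehat W)-1\le\theta\bigl(\cost_\theta(\widehat W)-\cost_\theta(c)\bigr)+(1-\theta)\,d(c,\widehat W).
\]
By Lemma~\ref{lem:loss}(a), $\theta(\cost_\theta(W)-\cost_\theta(c))\le\loss(W,c)$. Taking expectations and using \eqref{eq:erm} and \eqref{eq:near}, we conclude that
\[
\E[\cost(\widehat W)]-1\le\loss(W,c)+2\eps^2\,\E[\Lambda]+10\,\E[1-\theta]\le\loss(W,c)+22\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
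Let $\eps'\coloneqq1/\lceil36/\eps\rceil$. Draw $L$ as in Lemma~\ref{lem:pool} and choose $\widehat W$ as in Lemma~\ref{lem:select}, both with parameter $\eps'$. By scale invariance, we may assume that the optimal cost is $0$ or $1$. The two lemmas bound the distortion by $1+\frac2{k+1}+36\eps'\le1+\frac2{k+1}+\eps$. Each of the $O(k\eps^{-4}\log(k/\eps))$ sampled voters answers $O(k\eps^{-3})$ queries.
\end{proof}

A rule that makes $q$ queries consults at most $q$ voters, so Theorem~\ref{thm:lower} applies to it as well.

\begin{corollary}
For every fixed $k$, the optimal distortion of randomized rules that see the rankings and make at most $q$ distance queries tends to $1+\frac2{k+1}$ as $q\to\infty$.
\end{corollary}

We leave open whether this limit is attained. In particular, we do not know whether a fixed number of distance queries suffices to elect a single winner with distortion exactly $2$.

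\begin{thebibliography}{99}

\bibitem[Abramowitz et~al.(2019)]{AAZ19}
B.~Abramowitz, E.~Anshelevich, and W.~Zhu.
Awareness of voter passion greatly improves the distortion of metric social choice.
In \emph{Proceedings of WINE}, 2019.

\bibitem[Amanatidis et~al.(2021)]{ABFV21}
G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, and A.~A. Voudouris.
Peeking behind the ordinal curtain: Improving distortion via cardinal queries.
\emph{Artificial Intelligence}, 296:103488, 2021.

\bibitem[Anshelevich et~al.(2018)]{ABE18}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem[Anshelevich and Postl(2017)]{AP17}
E.~Anshelevich and J.~Postl.
Randomized social choice functions under metric preferences.
\emph{Journal of Artificial Intelligence Research}, 58:797--827, 2017.

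\bibitem[Banihashem et~al.(2026)]{BCC26}
K.~Banihashem, D.~Chakraborty, S.~Chashm Jahan, I.~Gholami, M.~Hajiaghayi, M.~Mahdavi, and M.~Springer.
Bi-criteria metric distortion.
In \emph{Proceedings of ICLR}, 2026.

\bibitem[Burkhardt et~al.(2024)]{BCF24}
J.~Burkhardt, I.~Caragiannis, K.~Fehrs, M.~Russo, C.~Schwiegelshohn, and S.~Shyam.
Low-distortion clustering with ordinal and limited cardinal information.
In \emph{Proceedings of AAAI}, 2024.

\bibitem[Cai et~al.(2026)]{CFH26}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye.
Stable voting rules on the edge of optimal metric distortion.
arXiv:2609.08259, 2026.

\bibitem[Caragiannis et~al.(2024)]{CMP24}
I.~Caragiannis, E.~Micha, and J.~Peters.
Can a few decide for many? The metric distortion of sortition.
In \emph{Proceedings of ICML}, 2024.

\bibitem[Charikar and Ramakrishnan(2022)]{CR22}
M.~Charikar and P.~Ramakrishnan.
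Metric distortion bounds for randomized social choice.
In \emph{Proceedings of SODA}, pages 2986--3004, 2022.

\bibitem[Charikar et~al.(2025)]{CRTW25}
M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang.
Metric distortion for tournament voting and beyond.
In \emph{Proceedings of EC}, 2025.

\bibitem[Charikar et~al.(2024)]{CRWW24}
M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu.
Breaking the metric voting distortion barrier.
\emph{Journal of the ACM}, 71(6):1--33, 2024.

\bibitem[Cheng et~al.(2020)]{CJMW20}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
Group fairness in committee selection.
\emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem[Fishburn(1984)]{Fis84}
P.~C. Fishburn.
Probabilistic social choice based on simple voting comparisons.
\emph{Review of Economic Studies}, 51(4):683--692, 1984.

\bibitem[Frank(2026)]{Fra26}
F.~Frank.
An improved bound for the randomized metric distortion problem.
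arXiv:2608.17863, 2026.

\bibitem[Gkatzelis et~al.(2020)]{GHS20}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{Proceedings of FOCS}, pages 1427--1438, 2020.

\bibitem[Goel et~al.(2017)]{GKM17}
A.~Goel, A.~K. Krishnaswamy, and K.~Munagala.
Metric distortion of social choice rules: Lower bounds and fairness properties.
In \emph{Proceedings of EC}, 2017.

\bibitem[Kizilkaya and Kempe(2022)]{KK22}
F.~E. Kizilkaya and D.~Kempe.
PluralityVeto: A simple voting rule achieving optimal metric distortion.
In \emph{Proceedings of IJCAI}, pages 349--355, 2022.

\bibitem[Peters(2026)]{Pet26}
J.~Peters.
Two observations on metric distortion and Condorcet winning sets.
arXiv:2606.14144, 2026.

\bibitem[Pulyassary and Swamy(2021)]{PS21}
H.~Pulyassary and C.~Swamy.
On the randomized metric distortion conjecture.
arXiv:2111.08698, 2021.

\bibitem[Shah(2026)]{Sha26}
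N.~Shah.
Draw, then draw: The metric distortion of random-size stable lotteries.
arXiv:2608.29308, 2026.

\end{thebibliography}

\end{document}
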